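\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\O}{\mathbb{O}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Pidet}{\Pi^{\rm det}}
\newcommand{\reg}{{\rm Regret}}
\newcommand{\gap}{{\rm gap}}

\title{\textbf{A Short Proof of Sample Efficiency for Weakly Revealing\\ Partially Observable Markov Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Liu, Szepesv\'ari and Jin that optimistic maximum likelihood estimation learns Nash, correlated and coarse correlated equilibria of weakly revealing Partially Observable Markov Games (POMGs) with $\sqrt{k}$ regret. We give a short, self-contained proof for the same algorithm under the same assumptions. Its core is a one-line identity, which shows that the total variation error of a model is, up to a polynomial factor, a seminorm of a vector of polynomial dimension. The log-determinant argument from linear bandits then applies directly. The proof needs no observable operator representation, no eluder dimension and no conditional Hellinger bound, and it improves the original rate. The guarantees for overcomplete games and for adversarial opponents follow in the same way.
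\end{abstract}

\section{Introduction}

This paper is about multi-agent reinforcement learning with a hidden state, where each player acts on her own observations. Such problems can require exponentially many samples. \citet{lsj} showed that polynomially many suffice for \emph{weakly revealing} POMGs, whose emission matrices are well conditioned. Their algorithm, \textsf{OMLE-Equilibrium}, keeps the models of nearly maximal likelihood and plays an equilibrium of the optimistic payoffs.

The game-theoretic part of their proof is brief. The difficulty is to show that models which fit the past policies cannot keep mispredicting the next one. For this they import the single-agent analysis of \citet{lcsj}. That analysis rewrites each model in terms of observable operators, controls products of these operators, bounds the trajectory error by operator errors, proves a converse bound, and develops an $\ell_1$ eluder theory to connect the two. Later proofs \citep{cbm,cwxmb,tang} replace the last stage by better potential lemmas, but keep the operator stages. We therefore ask:

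\begin{center}
\textbf{Can weakly revealing POMGs be analyzed as directly as linear bandits?}
\end{center}

We show that they can. To each weakly revealing model $\theta$ we attach a vector $W_\theta$, and to each deterministic policy $\mu$ a seminorm $N_\mu$, so that
\begin{equation}\label{eq:intro}
\|\P^\mu_\theta-\P^\mu_{\theta^\star}\|_1\ \le\ N_\mu(W_\theta)\ \le\ \frac{3H\sqrt S}{\alpha}\,\|\P^\mu_\theta-\P^\mu_{\theta^\star}\|_1 .
\end{equation}
Here $\P^\mu_\theta$ is the law of a trajectory and $\theta^\star$ is the true model. After \eqref{eq:intro}, only a likelihood bound and a determinant computation remain, and we prove both in full. This gives the main theorem of \citet{lsj} (Theorem~\ref{thm:under} below) and their two other regret upper bounds (Theorems~\ref{thm:over} and~\ref{thm:adv}). Each rate is at least as good as the explicit one in their appendix. We do not revisit their hardness results.

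\subsection{Technical novelty}

The broad plan, which compares the trajectory error with local errors and then uses a potential, is due to \citet{lcsj}. The simplest implementations that we know are those of \citet{tang} and \citet{cbm,cwxmb}. We save the following steps.

\begin{itemize}
\item \textbf{One identity replaces the operator stages.} We compare the ordinary forward recursions of two models and keep the local error in latent coordinates. There each step is an $\ell_1$ contraction, so no products of operators have to be controlled. The two halves of \eqref{eq:intro} are the two directions of one triangle inequality. The emission matrix is inverted in only one of them, which is why the rate has $\alpha^{-1}$ in place of the original $\alpha^{-2}$.
\item \textbf{The linear potential is used once.} All steps, observations and actions are contained in the single vector $W_\theta$. We need no potential lemma for double sums of absolute values. We also need no estimates on the norms of the vectors involved.
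\item \textbf{There is one probabilistic estimate.} A single application of Markov's inequality gives both properties of the confidence set. Since it already averages over the mixed policy, the rewriting of the algorithm and the Azuma--Hoeffding step of \citet{lsj} disappear.
\end{itemize}

\subsection{Related Works}

\paragraph{Revealing POMDPs} Observable operators are due to \citet{jaeger}. \citet{hkz} and \citet{jkkl} propagate their errors by inverting the emission matrix and using contraction in latent space, and the left half of \eqref{eq:intro} is a form of that argument. Bounds in both directions between trajectory and operator errors appear in \citet{lcsj}, and are abstracted into the SAIL condition by \citet{lnsj}. \citet{cbm,cwxmb} instead bound squared operator errors by Hellinger distances and use a generalized $\ell_2$ eluder argument. Their single-agent rates are sharper than ours: in the undercomplete case they gain a factor $\sqrt S$, ignoring powers of $H$. Our aim is a simpler proof, and we claim no record rate.

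\paragraph{Potential arguments} The log-determinant potential is classical \citep[see, e.g.,][]{aps}. \citet{tang} derive from it an ``index change'' lemma, and use an extension of that lemma in place of the $\ell_1$ eluder dimension. Our Lemma~\ref{lem:pot} adds two known devices to its basic linear form. The first is to linearize a norm by a supporting functional, as in the sign-witness lemma that \citet{arora} uses for policy regret in POMGs. The resulting bilinear form is in the spirit of witness rank \citep{sun}. The second is to regularize by the final Gram matrix, as \citet{gghs} do in online regression.

\paragraph{Likelihood and optimism} Lemma~\ref{lem:mle} is the standard bracketing argument for maximum likelihood \citep{vdg}, with the upward rounding of parameters used by \citet{lcsj}. The short arguments that pass from model error to equilibrium regret and to maximin regret are those of \citet{lsj}.

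\section{Preliminary}

A POMG has $n$ players, horizon $H$, $S$ latent states, $A$ joint actions and $O$ joint observations. A model $\theta=(\T,\O,\nu)$ consists of column-stochastic matrices $\T_{h,a}\in\R^{S\times S}$ and $\O_h\in\R^{O\times S}$, and an initial distribution $\nu$. An episode starts at $s_1\sim\nu$. At step $h$ a joint observation $o_h\sim\O_h(\cdot\mid s_h)$ is drawn. Player $i$ sees her component $o_{i,h}$, earns a known reward $r_{i,h}(o_{i,h})\in[0,1]$, and chooses her component of the joint action $a_h$. Then $s_{h+1}\sim\T_{h,a_h}(\cdot\mid s_h)$.

The state $s_{H+1}$ affects neither data nor rewards, so we take it to be one fixed state, the same in all models. Let $\Theta$ be the set of models and $\theta^\star$ the true one. We abbreviate $\theta^\star$ to $\star$ in subscripts and superscripts.

\paragraph{Policy, value function} A deterministic policy $\mu_i\in\Pidet_i$ maps the private history of player $i$ to her action. A joint policy $\pi$ is a distribution on the finite set $\Pidet=\prod_i\Pidet_i$, executed by drawing $\mu\sim\pi$ and following $\mu$. Under $\pi$ and $\theta$, let $\P^\pi_\theta$ be the law of the trajectory $(o_1,a_1,\dots,o_H,a_H)$ and let $V_i^\pi(\theta)$ be the expected total reward of player $i$. Total rewards lie in $[0,H]$, so
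\begin{equation}\label{eq:value}
V_i^\mu(\theta)-V_i^\mu(\theta^\star)\le H\,\|\P^\mu_\theta-\P^\mu_\star\|_1 .
\end{equation}

\subsection{Learning objectives}

For a normal-form game with payoffs $U_i:\Pidet\to\R$, put
\[
\gap(\pi;U)=\max_{i\in[n]}\ \max_{\phi\in\Phi_i}\ \E_{\mu\sim\pi}\big[U_i(\phi(\mu_i),\mu_{-i})-U_i(\mu)\big].
\]
For correlated equilibria (CE), $\Phi_i$ consists of all maps $\Pidet_i\to\Pidet_i$. For Nash and coarse correlated equilibria (CCE), it consists of the constant maps. A policy $\pi$ is an equilibrium of $U$ if $\gap(\pi;U)\le0$ and, in the Nash case, $\pi$ is a product distribution. With the true payoffs $U^\star_i(\mu)=V_i^\mu(\theta^\star)$, the Nash-, CCE- or CE-regret of $\pi^1,\pi^2,\dots$ is
\[
\reg(k)=\sum_{t=1}^k\gap(\pi^t;U^\star).
\]

\section{Weakly Revealing Partially Observable Markov Games}

We write $\sigma_S$ for the $S$-th largest singular value. The undercomplete case uses the following condition.

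\begin{assumption}\label{asp:under}
The true model satisfies $\sigma_S(\O_h)\ge\alpha>0$ for all $h\in[H]$.
\end{assumption}

In the overcomplete case, $m$ consecutive observations take the place of one. For $h\le H-m+1$, define $\M_h\in\R^{A^{m-1}O^m\times S}$ as follows. Its entry in row $(\bar a,\bar o)$ and column $s$ is the probability that $o_{h:h+m-1}=\bar o$ when the $m-1$ actions $\bar a$ are played from $s_h=s$.

\begin{assumption}\label{asp:over}
The true model satisfies $\sigma_S(\M_h)\ge\alpha>0$ for all $h\in[H-m+1]$.
\end{assumption}

If a matrix $X$ has $S$ columns and $\sigma_S(X)\ge\alpha$, then its pseudo-inverse satisfies
\begin{equation}\label{eq:inv}
X^\dagger X=I,\qquad \|X^\dagger y\|_1\le\sqrt S\,\|X^\dagger y\|_2\le\kappa\|y\|_1,\qquad\text{where }\kappa:=\sqrt S/\alpha .
\end{equation}
The columns of $\O_h$ have $\ell_1$ norm $1$, and those of $\M_h$ have $\ell_1$ norm $A^{m-1}$. Hence $\alpha\le1$ under Assumption~\ref{asp:under}, and $\alpha\le A^{m-1}$ under Assumption~\ref{asp:over}.

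\section{Learning Equilibria with Self-play}

All algorithms below are those of \citet{lsj}. They run for $K$ rounds. We assume $K\ge2$, since the regret of one round is at most $H$. Fix $\delta\in(0,1]$ and take their confidence radius
\[
\beta=c\,\big(H(S^2A+SO)\log(SAOHK)+\log(K/\delta)\big),
\]
where $c\ge11$ is any absolute constant.

\subsection{Undercomplete partially observable Markov games}

\paragraph{Algorithm description} \textsf{OMLE-Equilibrium} starts from the set $\cB^1$ of models with $\min_h\sigma_S(\O_h)\ge\alpha$. Round $t$ has three parts.
\begin{enumerate}
\item Compute an equilibrium $\pi^t$, of the desired type, of the payoffs $U^t_i(\mu)=\sup_{\theta\in\cB^t}V^\mu_i(\theta)$. (If $\cB^t$ is empty, let $\pi^t$ be arbitrary.)
\item Execute $\pi^t$ and record the trajectory.
\item Let $\cB^{t+1}$ consist of the models in $\cB^1$ whose log-likelihood on all recorded trajectories is within $\beta$ of the maximum over $\Theta$.
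\end{enumerate}

\paragraph{Theoretical guarantees} The following is Theorem~7 of \citet{lsj}, with an explicit polynomial.

\begin{theorem}\label{thm:under}
Suppose Assumption~\ref{asp:under} holds, and run \textsf{OMLE-Equilibrium} for Nash, CCE or CE. With probability at least $1-\delta$, the corresponding regret satisfies
\[
\reg(k)\le\frac{17\,H^{5/2}S^{3/2}\sqrt{AO}}{\alpha}\sqrt{\beta k\log(k+1)}\qquad\text{for all }k\in[K].
\]
\end{theorem}

The original rate is $\tilde{\mathcal O}\big(S^2AO\,\alpha^{-2}\sqrt{k(S^2A+SO)}\,{\rm poly}(H)\big)$. Theorem~\ref{thm:under} improves it by a factor $\sqrt{SAO}/\alpha$. The proof is in Appendix~\ref{app:under}.

\subsection{Overcomplete partially observable Markov games}

\paragraph{Algorithm description} The multi-step algorithm defines $\cB^1$ by $\min_h\sigma_S(\M_h)\ge\alpha$ and records $H-m+1$ trajectories per round. As specified in the appendix of \citet{lsj}, it draws $\mu\sim\pi^t$ once. Then, for each $h=0,\dots,H-m$, it runs an episode that follows $\mu$ for $h$ steps and plays uniformly random joint actions afterwards. The rest is unchanged.

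\paragraph{Theoretical guarantees} The next statement recovers their Theorem~9.

\begin{theorem}\label{thm:over}
Suppose Assumption~\ref{asp:over} holds, and run the multi-step algorithm for Nash, CCE or CE. With probability at least $1-\delta$, the corresponding regret of $\pi^1,\pi^2,\dots$ satisfies
\[
\reg(k)\le\frac{17\,H^{5/2}S^2A^{2m-1}}{\alpha}\sqrt{\beta k\log(k+1)}\qquad\text{for all }k\in[K].
\]
\end{theorem}

The original rate has $S^2A^{3m-2}\alpha^{-2}$ in place of $S^2A^{2m-1}\alpha^{-1}$. This is no smaller, because $\alpha\le A^{m-1}$. The proof is in Appendix~\ref{app:over}.

\section{Playing against Adversarial Opponents}

\paragraph{Algorithm description} Now the learner controls only player $1$, and sees the whole trajectory once the episode is over. \textsf{OMLE-Adversary} keeps the confidence sets of the undercomplete algorithm. In round $t$ it picks a pair $(\theta^t,\pi_1^t)$ that maximizes $\min_{\pi_{-1}}V_1^{\pi_1\times\pi_{-1}}(\theta)$ over $\theta\in\cB^t$ and $\pi_1$. The opponents pick any $\pi^t_{-1}$, and $\pi^t=\pi^t_1\times\pi^t_{-1}$ is executed.

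\paragraph{Theoretical guarantees} We obtain Theorem~12 of \citet{lsj}, with the same improvement as in Theorem~\ref{thm:under}. The proof is in Appendix~\ref{app:adv}.

\begin{theorem}\label{thm:adv}
Suppose Assumption~\ref{asp:under} holds, and run \textsf{OMLE-Adversary}. With probability at least $1-\delta$, for all $k\in[K]$,
\[
\sum_{t=1}^k\Big(\max_{\pi_1}\min_{\pi_{-1}}V_1^{\pi_1\times\pi_{-1}}(\theta^\star)-V_1^{\pi^t}(\theta^\star)\Big)\le\frac{17\,H^{5/2}S^{3/2}\sqrt{AO}}{\alpha}\sqrt{\beta k\log(k+1)} .
\]
\end{theorem}

\appendix

\section{Notations}

\begin{itemize}
\item A history is $\tau_h=(o_1,a_1,\dots,o_h,a_h)$, and $\tau_0$ is the empty history. We write $\tau_h\in\mu$ if its actions are the ones chosen by $\mu\in\Pidet$.

\item Let $z^t$ be the data of round $t$, and let $\Q^\mu_\theta$ be its law in model $\theta$ when $\mu$ is drawn. In Theorems~\ref{thm:under} and~\ref{thm:adv}, simply $\Q^\mu_\theta=\P^\mu_\theta$. In Theorem~\ref{thm:over}, it is the joint law of the $H-m+1$ trajectories. Put
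\[
D(\mu,\theta)=\|\Q^\mu_\theta-\Q^\mu_\star\|_1\le2,\qquad
\varepsilon_t=\E_{\mu\sim\pi^t}\sup_{\theta\in\cB^t}\|\P^\mu_\theta-\P^\mu_\star\|_1 .
\]

\item The probability of data $z$ is a factor that depends only on the policy, times the probability $p_\theta(z)$ of its observations given its actions. The latter is a polynomial in the entries of $\theta$ with nonnegative coefficients. The policy factor cancels from likelihood ratios, so
\[
\cB^{k+1}=\Big\{\theta\in\cB^1:\ \ell_k(\theta)\ge\max_{\theta'\in\Theta}\ell_k(\theta')-\beta\Big\},
\qquad\text{where }\ \ell_k(\theta)=\sum_{t=1}^k\log\frac{p_\theta(z^t)}{p_\star(z^t)} .
\]
\end{itemize}

\section{Proofs for the Self-play Setting}

\subsection{Proof of Theorem~\ref{thm:under}}\label{app:under}

Step~1 proves \eqref{eq:intro}. Step~2 shows that the models in $\cB^t$ fit the past policies. Step~3 deduces a bound on $\sum_t\varepsilon_t$ and converts it into regret. The three lemmas do not depend on how $\pi^t$ is chosen from the past.

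\subsubsection{Step 1: total variation is almost a seminorm}

\begin{lemma}\label{lem:norm}
Under Assumption~\ref{asp:under}, there are $d\le2HS^2AO$, vectors $(W_\theta)_{\theta\in\cB^1}$ in $\R^d$, and seminorms $(N_\mu)_{\mu\in\Pidet}$ on $\R^d$ such that
\[
D(\mu,\theta)\le N_\mu(W_\theta)\le3H\kappa\,D(\mu,\theta)\qquad\text{for all }\mu\in\Pidet,\ \theta\in\cB^1 .
\]
\end{lemma}

\begin{proof}
The forward recursion of model $\theta$ is
\[
u_\theta(\tau_0)=\nu^\theta,\qquad u_\theta(\tau_h)=F^\theta_h(o_h,a_h)\,u_\theta(\tau_{h-1}),\qquad F^\theta_h(o,a)=\T^\theta_{h,a}\,{\rm diag}\big(\O^\theta_h(o\mid\cdot)\big).
\]
For $\tau_h\in\mu$, entry $s$ of $u_\theta(\tau_h)$ is the probability under $\mu$ of seeing $\tau_h$ and reaching $s_{h+1}=s$. Since $\T^\theta_{h,a}$ and $\O^\theta_h$ are stochastic, every rule $o\mapsto a(o)$ and every $v\in\R^S$ satisfy
\begin{equation}\label{eq:contract}
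\sum_o\|F^\theta_h(o,a(o))\,v\|_1\le\sum_{o,s}\O^\theta_h(o\mid s)\,|v_s|=\|v\|_1 .
\end{equation}

We translate true states into states of $\theta$ by $R_h=(\O^\theta_h)^\dagger\O^\star_h$ for $h\le H$, and $R_{H+1}=I$. Define
\[
\Delta(\tau_h)=R_{h+1}u_\star(\tau_h)-u_\theta(\tau_h),\qquad
W_h(o,a)=R_{h+1}F^\star_h(o,a)-F^\theta_h(o,a)R_h .
\]
Thus $W_h$ measures how far the translation is from commuting with one step of the dynamics. Substituting the definitions gives
\begin{equation}\label{eq:key}
\boxed{\ \Delta(\tau_h)=F^\theta_h(o_h,a_h)\,\Delta(\tau_{h-1})+W_h(o_h,a_h)\,u_\star(\tau_{h-1}).\ }
\end{equation}
Let $W_\theta$ list the vector $W_0=\Delta(\tau_0)$ and all the matrices $W_h(o,a)$. It has $d=S+HS^2AO$ entries and does not depend on $\mu$. For an arbitrary list $W$ of this shape, put
\[
N_\mu(W)=\|W_0\|_1+\sum_{h=1}^Hn_h,\qquad n_h=\sum_{\tau_h\in\mu}\|W_h(o_h,a_h)\,u_\star(\tau_{h-1})\|_1 .
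\]
This is a seminorm on $\R^d$, and it does not depend on $\theta$.

Now take $W=W_\theta$, and write $D=D(\mu,\theta)$ and $e_h=\sum_{\tau_h\in\mu}\|\Delta(\tau_h)\|_1$. By \eqref{eq:key} and \eqref{eq:contract},
\[
e_h-e_{h-1}\le n_h\le e_h+e_{h-1}.
\]
Summing over $h$ and adding $\|W_0\|_1=e_0$ gives
\[
e_H\le N_\mu(W_\theta)\le(2H+1)\max_he_h .
\]
Since $s_{H+1}$ is a fixed state and $R_{H+1}=I$, we have $e_H=D$. For $h\in[H]$,
\[
\Delta(\tau_{h-1})=(\O^\theta_h)^\dagger\big[\O^\star_hu_\star(\tau_{h-1})-\O^\theta_hu_\theta(\tau_{h-1})\big].
\]
For $\tau_{h-1}\in\mu$, the bracket lists the differences between the probabilities of $(\tau_{h-1},o_h)$ under $\P^\mu_\star$ and $\P^\mu_\theta$. Taking marginals does not increase $\ell_1$ distance, so \eqref{eq:inv} gives $e_{h-1}\le\kappa D$. As $\kappa\ge1$, the lemma follows.
\end{proof}

\subsubsection{Step 2: likely models fit the past}

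\begin{lemma}\label{lem:mle}
For each of the three algorithms, with probability at least $1-\delta$, every $t\in[K]$ satisfies
\[
\theta^\star\in\cB^t\qquad\text{and}\qquad\sum_{j<t}\E_{\mu\sim\pi^j}D(\mu,\theta)^2\le8\beta\quad\text{for all }\theta\in\cB^t .
\]
\end{lemma}

\begin{proof}
It suffices to show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:mle}
\ell_k(\theta)+\frac14\sum_{t=1}^k\E_{\mu\sim\pi^t}D(\mu,\theta)^2\le\beta\qquad\text{for all }k\in[K],\ \theta\in\Theta .
\end{equation}
Indeed, \eqref{eq:mle} gives $0=\ell_k(\theta^\star)\le\max\ell_k\le\beta$. So $\theta^\star\in\cB^{k+1}$, and every $\theta\in\cB^{k+1}$ has $\ell_k(\theta)\ge-\beta$, which we insert into \eqref{eq:mle}.

Let $J=2H^2SOK^2$, and obtain $\bar\theta$ by rounding every entry of $\theta$ up to a multiple of $1/J$. There are at most $(J+1)^q$ possible results, where $q=H(S^2A+SO)$. Define $p_{\bar\theta}\ge p_\theta$ and $\Q^\mu_{\bar\theta}\ge\Q^\mu_\theta$ by the same polynomials as for a model. A round makes at most $2H^2$ draws from the distributions in $\theta$, and each of these has mass at most $1+SO/J$ after rounding. Hence $\Q^\mu_{\bar\theta}$ has mass at most $e^{1/K^2}\le1+2/K^2$.

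For probability vectors $P,P'$, Cauchy--Schwarz gives
\[
\|P-P'\|_1^2\le\sum(\sqrt P-\sqrt{P'})^2\sum(\sqrt P+\sqrt{P'})^2\le8\Big(1-\sum\sqrt{PP'}\Big).
\]
Using this, and Cauchy--Schwarz once more,
\begin{equation}\label{eq:aff}
\sum_z\sqrt{\Q^\mu_{\bar\theta}\Q^\mu_\star}\le\sum_z\sqrt{\Q^\mu_\theta\Q^\mu_\star}+\sum_z\sqrt{(\Q^\mu_{\bar\theta}-\Q^\mu_\theta)\Q^\mu_\star}\le1-\frac{D(\mu,\theta)^2}8+\frac{\sqrt2}K .
\end{equation}

Fix $\bar\theta$ and let $\xi_t=\sqrt{p_{\bar\theta}(z^t)/p_\star(z^t)}$. Given the past and $\pi^t$, its mean $\rho_t$ is the average over $\mu\sim\pi^t$ of the left side of \eqref{eq:aff}. Since $\rho e^{1-\rho}\le1$, the product $\prod_{t\le k}\xi_te^{1-\rho_t}$ has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $K(J+1)^q/\delta$ for all $k$ and all $\bar\theta$.

Take logarithms, and use $p_{\bar\theta}\ge p_\theta$ and \eqref{eq:aff}. The left side of \eqref{eq:mle} is then at most
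\[
2q\log(J+1)+2\log(K/\delta)+2\sqrt2 .
\]
This is at most $\beta$, because $J+1\le(SAOHK)^4$, $q\log(SAOHK)\ge1$ and $c\ge11$.
\end{proof}

\subsubsection{Step 3: the potential, and optimism}

\begin{lemma}\label{lem:pot}
Let vectors $W_\theta\in\R^d$ and seminorms $N_\mu$ on $\R^d$ satisfy $N_\mu(W_\theta)\le C\,D(\mu,\theta)$ for all $\mu\in\Pidet$ and $\theta\in\cB^1$. On the event of Lemma~\ref{lem:mle}, for all $k\in[K]$,
\[
\sum_{t=1}^k\E_{\mu\sim\pi^t}\sup_{\theta\in\cB^t}N_\mu(W_\theta)\le4C\sqrt{d\beta k\log(k+1)} .
\]
\end{lemma}

\begin{proof}
The argument is deterministic. For each $t\le k$ and each $\mu$ in the support of $\pi^t$, choose any $w_{t,\mu}\in\{W_\theta:\theta\in\cB^t\}$. It suffices to bound the sum for these choices. Take a supporting functional $x_{t,\mu}\in\R^d$, that is,
\[
\langle x_{t,\mu},w_{t,\mu}\rangle=N_\mu(w_{t,\mu}),\qquad|\langle x_{t,\mu},w\rangle|\le N_\mu(w)\quad\text{for all }w .
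\]
(Every seminorm has one. For the seminorm of Lemma~\ref{lem:norm}, just freeze the signs inside the absolute values at $w_{t,\mu}$.) Put
\[
\Sigma_t=\E_{\mu\sim\pi^t}\,x_{t,\mu}x_{t,\mu}^\top,\qquad
\Lambda_t=\frac1k\sum_{j\le k}\Sigma_j+\sum_{j\le t}\Sigma_j,\qquad\text{so that }\Lambda_k=(k+1)\Lambda_0 .
\]
For $\theta\in\cB^t$ we have $W_\theta^\top\Sigma_jW_\theta\le C^2\,\E_{\mu\sim\pi^j}D(\mu,\theta)^2$. Each of these terms is at most $4C^2$, and those with $j<t$ sum to at most $8\beta C^2$. Since $\beta\ge1$,
\[
w_{t,\mu}^\top\Lambda_tw_{t,\mu}\le C^2(4+8\beta+4)\le16C^2\beta .
\]
Restrict to the span of the $x_{t,\mu}$ and project the $w_{t,\mu}$ onto it. This preserves their inner products with the $x$'s and makes every $\Lambda_t$ invertible. By Cauchy--Schwarz, $\langle x,w\rangle^2\le(w^\top\Lambda_tw)(x^\top\Lambda_t^{-1}x)$. Therefore
\[
\E_{\mu\sim\pi^t}N_\mu(w_{t,\mu})^2\le16C^2\beta\ {\rm tr}(\Lambda_t^{-1}\Sigma_t)\le16C^2\beta\,\log\frac{\det\Lambda_t}{\det\Lambda_{t-1}} .
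\]
The last step applies $1-\lambda\le-\log\lambda$ to the positive eigenvalues of $\Lambda_t^{-1}\Lambda_{t-1}=I-\Lambda_t^{-1}\Sigma_t$. The logarithms telescope to at most $d\log(k+1)$, and Cauchy--Schwarz over $(t,\mu)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:under}]
Work on the event of Lemma~\ref{lem:mle}. By Lemmas~\ref{lem:norm} and~\ref{lem:pot},
\begin{equation}\label{eq:width}
H\sum_{t=1}^k\varepsilon_t\le12H^2\kappa\sqrt{2HS^2AO\,\beta k\log(k+1)} ,
\end{equation}
which is at most the bound in the theorem, as $12\sqrt2<17$. For every player $i$ and every $\phi\in\Phi_i$,
\[
\E_{\mu\sim\pi^t}U^\star_i(\phi(\mu_i),\mu_{-i})
\le\E_{\mu\sim\pi^t}U^t_i(\phi(\mu_i),\mu_{-i})
\le\E_{\mu\sim\pi^t}U^t_i(\mu)
\le\E_{\mu\sim\pi^t}U^\star_i(\mu)+H\varepsilon_t .
\]
These inequalities use, in order, $\theta^\star\in\cB^t$, the equilibrium property of $\pi^t$, and \eqref{eq:value}. Hence, for all three types of equilibrium,
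\begin{equation}\label{eq:gap}
\gap(\pi^t;U^\star)\le H\varepsilon_t .
\end{equation}
Summing over $t$ and applying \eqref{eq:width} proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:over}}\label{app:over}

Lemmas~\ref{lem:mle} and~\ref{lem:pot} and inequality \eqref{eq:gap} apply unchanged, so only Step~1 has to be adapted. To keep $O$ out of the dimension, we use the theorem of \citet{john}: for every seminorm $f$ on $\R^S$ there is a matrix $G\in\R^{S\times S}$ such that
\begin{equation}\label{eq:john}
f(v)\le\|Gv\|_2\le\sqrt S\,f(v)\qquad\text{for all }v\in\R^S .
\end{equation}
(The usual statement is for norms; apply it to the quotient by the kernel of $f$.)

Let $L=H-m+1$. Fix $\theta\in\cB^1$ and $\mu\in\Pidet$, and write $D=D(\mu,\theta)$. Set $R_h=(\M^\theta_h)^\dagger\M^\star_h$ for $h\le L$. For $h<L$, define $\Delta(\tau_h)$, $W_h$ and $e_h$ as in Lemma~\ref{lem:norm}, so that \eqref{eq:key} still holds. For $h\le L$ we have
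\[
\Delta(\tau_{h-1})=(\M^\theta_h)^\dagger y(\tau_{h-1}),\qquad\text{where }\ y(\tau_{h-1})=\M^\star_hu_\star(\tau_{h-1})-\M^\theta_hu_\theta(\tau_{h-1}).
\]
One trajectory of the round follows $\mu$ for $h-1$ steps, and then plays any given sequence of $j$ actions with probability $A^{-j}$. Taking its marginals with $j=m-1$ and $j=m$ gives
\begin{equation}\label{eq:marg}
\sum_{\tau_{h-1}\in\mu}\|y(\tau_{h-1})\|_1\le A^{m-1}D\quad(h\le L),\qquad
\sum_{\tau_{h-1}\in\mu}\sum_{o,a}\|y(\tau_{h-1},o,a)\|_1\le A^mD\quad(h<L).
\end{equation}
In particular, $e_{h-1}\le\kappa A^{m-1}D$ for $h\le L$. Define seminorms on $\R^S$, which depend on $\theta$ but not on $\mu$, by
\[
f_h(v)=\sum_{o,a}\|W_h(o,a)v\|_1\quad(1\le h<L),\qquad f_L(v)=\|(\M^\star_L-\M^\theta_LR_L)v\|_1 ,
\]
and now let $n_h=\sum_{\tau_{h-1}\in\mu}f_h(u_\star(\tau_{h-1}))$.

\paragraph{Steps before $L$} For $1\le h<L$, \eqref{eq:contract}, \eqref{eq:key} and \eqref{eq:marg} give
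\[
e_h\le e_{h-1}+n_h,\qquad n_h\le\kappa A^mD+Ae_{h-1}\le2\kappa A^mD .
\]

\paragraph{The last $m$ steps} Here \eqref{eq:key} is replaced by the identity
\[
y(\tau_{L-1})=\M^\theta_L\Delta(\tau_{L-1})+(\M^\star_L-\M^\theta_LR_L)\,u_\star(\tau_{L-1}).
\]
For $\tau_{L-1}\in\mu$, keep the rows $(\bar a,\bar o)$ in which $\bar a$ is what $\mu$ plays on seeing $\bar o$ after $\tau_{L-1}$. These rows of $y(\tau_{L-1})$ list $\P^\mu_\star-\P^\mu_\theta$ on the trajectories of $\mu$ that extend $\tau_{L-1}$. The same rows of $\M^\theta_L$ form a stochastic matrix. Therefore
\[
\|\P^\mu_\theta-\P^\mu_\star\|_1\le e_{L-1}+n_L\le e_0+\sum_{h=1}^Ln_h .
\]
Keeping all rows instead, and using $\kappa A^{m-1}\ge1$, we get
\[
n_L\le A^{m-1}D+A^{m-1}e_{L-1}\le2\kappa A^{2m-2}D .
\]

\paragraph{Conclusion} We have shown that $n_h\le2\kappa A^{2m-1}D$ for every $h\le L$. Let $G_h$ satisfy \eqref{eq:john} for $f_h$. Let $W_\theta=(W_0,G_1,\dots,G_L)$, with $W_0=\Delta(\tau_0)$ as before, so that $W_\theta$ has $d\le2HS^2$ entries. On lists of this shape define the seminorm
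\[
N_\mu(W)=\|W_0\|_1+\sum_{h=1}^L\ \sum_{\tau_{h-1}\in\mu}\|G_hu_\star(\tau_{h-1})\|_2 .
\]
The bounds above and \eqref{eq:john} give
\[
\|\P^\mu_\theta-\P^\mu_\star\|_1\le N_\mu(W_\theta)\le e_0+\sqrt S\sum_{h=1}^Ln_h\le\frac{3HSA^{2m-1}}{\alpha}\,D(\mu,\theta).
\]
On the event of Lemma~\ref{lem:mle}, inequality \eqref{eq:gap} and Lemma~\ref{lem:pot} now yield
\[
\reg(k)\le H\sum_{t=1}^k\varepsilon_t\le\frac{12H^2SA^{2m-1}}{\alpha}\sqrt{2HS^2\beta k\log(k+1)} ,
\]
which proves the theorem. \qed

\section{Proofs for Playing against Adversarial Opponents}\label{app:adv}

\subsection{Proof of Theorem~\ref{thm:adv}}

The derivation of \eqref{eq:width} did not use how $\pi^t$ was chosen, so \eqref{eq:width} holds for \textsf{OMLE-Adversary} on the event of Lemma~\ref{lem:mle}. On that event $\theta^\star\in\cB^t$. The choice of $(\theta^t,\pi^t_1)$ and \eqref{eq:value} then give
\[
\max_{\pi_1}\min_{\pi_{-1}}V_1^{\pi_1\times\pi_{-1}}(\theta^\star)
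\le\min_{\pi_{-1}}V_1^{\pi^t_1\times\pi_{-1}}(\theta^t)
\le V_1^{\pi^t}(\theta^t)
\le V_1^{\pi^t}(\theta^\star)+H\varepsilon_t .
\]
Summing over $t$ and applying \eqref{eq:width} completes the proof. \qed

\end{document}
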